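# Scalability of the asynchronous Richardson method by slices: a sharp moment condition for random sweep times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected Richardson method for the three-dimensional Laplacian obstacle problem when each of $P$ processors holds $m$ slices of the grid. Sweep times are independent copies of a variable $T\ge1$ with finite mean, and messages have a fixed latency. Efficiency is measured by the worst-case asymptotic convergence rate per unit of time.

If $\mathbb E T^{3/2}<\infty$, the asynchronous method has efficiency at least $1/(1+C/m)$ for every $P$. If this moment is infinite and $m$ is fixed, no rule for scheduling the sweeps keeps a positive efficiency as $P\to\infty$. Rules that bound the lag between neighbours, including the synchronous one, already fail when $\mathbb ET^2=\infty$. For power tails of index between $1$ and $3/2$, asynchronous iterations with a fixed pause attain the best order of efficiency among all rules.

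**Keywords:** asynchronous iterations, obstacle problem, scalability, renewal processes, heavy tails

## 1. Introduction

After discretization, the obstacle problem takes the form

$$u^*\ge\phi,\qquad Au^*\ge f,\qquad \langle Au^*-f,\;u^*-\phi\rangle=0,$$

where $A$ is here the seven-point Laplacian on a cube with $n^3$ interior points. Its solution is the fixed point of the projected Richardson mapping $v\mapsto\max(\phi,\,v-\delta(Av-f))$.

Spitéri and Chau [12] proved convergence of the asynchronous iterations for small $\delta$, and implemented them by cutting the cube into slices. With 32 processors they measured an efficiency of 0.96, against 0.63 when neighbouring processors synchronize. They concluded that asynchronism suits massively parallel machines. A convergence theorem cannot establish this, because the claim concerns speed as the number of processors grows.

Convergence theory for contracting mappings goes back to [4], and the general rate bounds in maximum norm depend on the largest delay [2, 6]. Rates comparable to the synchronous one are known when components are drawn at random, independently of the delays, and either the delays are bounded [1, 3] or the step is adapted to them [8]. The comparison in [8] is with a global barrier. Synchronization between neighbours is a much stronger competitor, since for light tails its cost stays bounded as the machine grows [2, 9, 13]. Its throughput under heavy tails belongs to last-passage percolation and fork-join theory [5, 10, 14]. Throughput, however, does not measure the progress made with outdated values.

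Our aim is to decide when the conclusion of [12] holds. We assume a fixed latency and independent sweep times distributed as $T\ge1$, with finite mean. Each processor holds $m$ slices, and sweeps are neither interrupted nor moved to another processor. Theorem 2 then gives the following picture.

| Sweep time | Asynchronous efficiency | Other scheduling rules, as $P\to\infty$ with $m$ fixed |
|---|---|---|
| $\mathbb ET^2<\infty$ | at least $1/(1+C/m)$ for all $P$ | no claim |
| $\mathbb ET^{3/2}<\infty=\mathbb ET^2$ | at least $1/(1+C/m)$ for all $P$ | efficiency tends to 0 for any fixed bound on the lag |
| $\mathbb ET^{3/2}=\infty$ | tends to 0 as $P\to\infty$ with $m$ fixed | efficiency tends to 0 for every rule |

Thus the asynchronous method scales whenever any schedule of Richardson sweeps does, even a centralized and adaptive one. In the middle range, scaling requires giving up any fixed bound on the lag.

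The exponent $3/2$ has a simple explanation. The error spreads diffusively, so a sweep of length $r$ holds up about $\sqrt r$ slices for a time $r$. Under synchronization it holds up about $r$ processors.

Section 2 expresses the convergence rate through a random walk, and treats general contracting mappings when $T$ has finite variance. Section 3 proves the results for slices and then considers columns and cubes.

## 2. Convergence analysis

### 2.1. Preliminaries and background

Let a finite set $\Omega$ be divided among $P$ processors, and let $j(x)$ be the owner of $x\in\Omega$. Let $F:\mathbb R^\Omega\to\mathbb R^\Omega$ have a fixed point $u^*$ and satisfy, componentwise,

$$|F(v)-u^*|\le B\,|v-u^*|. \tag{1}$$

Here $B\ge0$ is irreducible, with spectral radius $\rho=e^{-\beta}$, $0<\beta\le1$, and Perron vector $\gamma>0$. Put $N=\lceil1/\beta\rceil$.

A *sweep* launched by a processor at time $a$ evaluates all its components of $F$, and writes them when it ends. It reads its own components as they are at time $a$, and the others as they were at time $a-D$. The latency $D\ge0$ is fixed, and $u(t)=u^0$ for $t\le0$.

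Number the sweeps in order of launch. Their durations $T_1,T_2,\dots$ are independent copies of $T$, where

$$T\ge1,\qquad \mu=\mathbb ET<\infty. \tag{2}$$

A *policy* chooses the processor and the launch time of the $i$-th sweep as functions of $T_1,\dots,T_{i-1}$. It may therefore know the duration of every sweep in progress. Launch times are nonnegative, sweeps of one processor do not overlap, and every processor is used infinitely often. A policy may also prescribe reading older values. Under any policy, the successive durations on the different processors form an array of independent copies of $T$.

The *asynchronous policy* starts all processors at time 0, never leaves one idle, and reads the most recent values allowed.

Let $w(t)$ be the iterate produced by the same sweeps for the mapping $v\mapsto Bv$, starting from $\gamma$. By (1),

$$|u(t)-u^*|\le \Big(\max_x |u^0_x-u^*_x|/\gamma_x\Big)\,w(t).$$

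A single processor doing all the work gains a factor $\rho$ in mean time $P\mu$. Speed-up divided by $P$ is therefore measured by

$$\mathrm{eff}(t)=-\frac{\mu}{\beta t}\log\|w(t)\|_\infty .$$

We write $\mathrm{eff}\ge a$ when $\liminf_{t\to\infty}\mathrm{eff}(t)\ge a$ almost surely, and $\mathrm{eff}\le a$ for the corresponding bound on the upper limit. Unless stated otherwise, the positive constants $c,C$ depend only on $D$ and the law of $T$.

**A token.** The matrix $Q_{xy}=B_{xy}\gamma_y/(\rho\gamma_x)$, the Doob transform of $B$, is stochastic. Let $\pi$ be its invariant law. Let $X_1,X_2,\dots$ be the stationary time reversal of the $Q$-chain, independent of the durations, and put $J_k=j(X_k)$. Step $k$ is a *crossing* if $k=1$ or $J_k\ne J_{k-1}$.

Put $S_0=a_1=0$ and, for $k\ge2$,

$$a_k=S_{k-1}+D\,\mathbf 1\{J_k\ne J_{k-1}\}.$$

Step $k$ is *carried* by the first sweep of $J_k$ launched at or after $a_k$. This sweep has duration $T^{(k)}$ and ends at time $S_k$. Set

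$$K(t)=\max\{k:S_k\le t\},\qquad Z(t)=\mathbb E^X\rho^{K(t)},$$

where $\mathbb E^X$ averages over the chain only.

**Lemma 1** *For every policy, $\sum_x\pi_xw_x(t)/\gamma_x\ge Z(t)$. Equality holds when the most recent values are read.*

**Proof:** Call a word $j_1\dots j_k$ feasible if $[0,t]$ contains successive sweeps of these processors, in this order, with a gap of at least $D$ at each change of processor. The token always takes the earliest possible sweep. Hence $K(t)\ge k$ exactly when $J_1\dots J_k$ is feasible.

A value written by a sweep satisfies $w_x/\gamma_x=\rho\sum_yQ_{xy}w_y/\gamma_y$, where the $w_y$ are the values read. Unrolling this relation gives $w_x(t)/\gamma_x=\mathbb E\rho^{K'}$. Here $K'$ counts the sweeps met when going back in time along a $Q$-chain $X'_1=x,X'_2,\dots$

If $K'\ge k$, then $j(X'_k)\dots j(X'_1)$ is feasible. The converse holds when the most recent values are read. When $x$ has law $\pi$, the sequence $(X'_k,\dots,X'_1)$ has the law of $(X_1,\dots,X_k)$. The result follows. ∎

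We have $K(t)\le t$, and Jensen's inequality gives $-\log Z(t)\le\beta\,\mathbb E^XK(t)$. By Fatou's lemma, for every policy,

$$\liminf_k S_k/k\ge\lambda\ \text{ a.s.}\quad\Longrightarrow\quad \mathrm{eff}\le\mu/\lambda. \tag{3}$$

We shall also use an *averaging principle*. Suppose that $\zeta_i$ are uniformly bounded and $\mathcal F_{i+L}$-measurable, for a filtration $(\mathcal F_i)$ and a fixed $L$. Then the Cesàro means of $\zeta_i-\mathbb E(\zeta_i\mid\mathcal F_i)$ tend to 0 almost surely. This follows from Azuma's inequality on each residue class modulo $L$.

**Renewal estimates.** Under the asynchronous policy, the launch times form $P$ independent renewal processes. Let $O(R)$ be the time from $R$ to the first renewal at or after $R$. Put

$$g(r)=\mathbb E(T-r)_+,\qquad \psi(R)=\mu+\int_0^Rg(r)\,dr .$$

The function $\psi$ is concave and subadditive, and $\psi(R)=o(R)$.

For a fixed $t\ge1$, let $r_{j,i}$ be the time from $it$ to the first renewal of processor $j$ at or after $it$. Let $\mathcal G_i$ be generated by the $P$ processes up to these renewals. Parts (i) and (ii) below are classical in nature.

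**Lemma 2**

*(i) $\Pr(O(R)>r)\le \Pr(T>r)+g(r)$ and $\mathbb EO(R)\le\psi(R)$.*

*(ii) $\liminf_{R\to\infty}\Pr(O(R)>r)\ge c\,g(r+C)$.*

*(iii) For bounded measurable $G$ and independent copies $O_j$ of $O$, almost surely*

$$\limsup_{I\to\infty}\frac1I\sum_{i<I}G(r_{1,i},\dots,r_{P,i})\le\limsup_{\min R_j\to\infty}\mathbb E\,G(O_1(R_1),\dots,O_P(R_P)).$$

**Proof:** With $U$ the renewal measure,

$$\Pr(O(R)>r)=\int_{[0,R)}\Pr(T>R-v+r)\,U(dv).$$

A half-open unit interval contains at most one renewal. The integral is therefore at most $\sum_{0\le k<R}\Pr(T>k+r)$, which gives (i).

By (i), there is $\ell$ such that every interval $[v,v+\ell)$ with $v\ge0$ has $U$-measure at least $1/2$. The integral is then at least $\frac12\sum_{1\le k\le R/\ell}\Pr(T>k\ell+r)$, which gives (ii).

For (iii), take an integer $L\ge2$. If all $r_{j,i}\le Lt/2$, then, given $\mathcal G_i$, the $r_{j,i+L}$ are independent overshoots at levels at least $Lt/2$. A sweep of duration $T$ accounts for at most $(T/t)\mathbf 1\{T>Lt/2\}$ of the other indices $i$. By the law of large numbers, these indices have upper density at most $P\,\mathbb E[T;T>Lt/2]$. Apply the averaging principle and let $L\to\infty$. ∎

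### 2.2. Rate of the asynchronous iterations

Fix $t\ge N$. In a *delayed start*, the renewal processes begin at arbitrary fixed times in $[-t,0]$, and $X_1$ is an arbitrary fixed point.

Let $O_k$ be the wait from $a_k$ to the launch of the sweep carrying step $k$. Let $R_k=a_k-S_l$, where $l$ is the last earlier step on $J_k$. If there is none, measure $R_k$ from the beginning of the process of $J_k$.

Condition on $X$, and reveal each renewal process only as far as the token has used it. Given what is revealed before step $k$, the renewal property shows that

$$O_k\text{ has the law of }O(R_k),\qquad T^{(k)}\text{ is an independent copy of }T. \tag{4}$$

Outside crossings, $R_k=O_k=0$. Taking the supremum over delayed starts, define

$$W(t)=\sup\ \mathbb E\sum_{k\le N+1}\mathbf 1\{S_{k-1}\le t\}\,\big(S_k-S_{k-1}-T^{(k)}\big).$$

Define also

$$\Lambda(t)=\int_0^t\min\{1,\;P\Pr(T>r)+Pg(r)\}\,dr.$$

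**Proposition 1** *Assume (1) and (2), and consider the asynchronous policy.*

*(i) If $\mathbb ET^{3/2}<\infty$, then $\mathrm{eff}\ge1-C\big(\sqrt\beta+\beta W(N)+\beta\Lambda(N)\big)$.*

*(ii) If $t\ge C(N+W(t)+\Lambda(t))$, then $\mathrm{eff}\ge c/(\beta t)$. These two constants depend only on upper bounds for $\mu$ and $D$.*

**Proof:** Put

$$\xi_i=\log\frac{Z(it)}{Z((i+1)t)},\qquad H_i=\min(t,\max_jr_{j,i}),\qquad t_i=t-D-H_i .$$

The variable $\xi_i$ is $\mathcal G_{i+1}$-measurable and lies in $[0,\beta\lceil t\rceil]$. By Lemma 2, the upper Cesàro limit of $H_i$ is at most $\Lambda(t)$.

Suppose $t_i>0$. Postponing step $K(it)+1$ until time $it+D+H_i$ can only slow the token. Given $\mathcal G_i$, what follows is a delayed start.

For fixed durations, $K(it)+1$ is a stopping time of $X$. Hence $e^{-\xi_i}$ is at most an average, over starting points $x$, of $\mathbb E^X\rho^{K(t_i)}$ for this delayed start. The weights are

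$$\mathbb E^X[\rho^{K(it)};\,X_{K(it)+1}=x]\,/\,Z(it),$$

and they are $\mathcal G_i$-measurable. Jensen's inequality gives

$$\mathbb E(\xi_i\mid\mathcal G_i)\ge-\log\Theta(t_i), \tag{5}$$

where $\Theta(v)$ is the supremum of $\mathbb E\rho^{K(v)}$ over delayed starts.

For $0<v\le t$, put $\kappa=K(v)+1$. On the event $\kappa\le N+1$,

$$v<S_\kappa=\sum_{k\le\kappa}T^{(k)}+W', \tag{6}$$

where $W'\ge0$ is bounded by the sum defining $W(t)$.

(i) Take $t=N$, so that $\kappa\le N+1$ always. By (4), $\Delta=\sum_{k\le\kappa}(T^{(k)}-\mu)$ is a stopped martingale. Its mean is zero, and Burkholder's inequality gives $\mathbb E|\Delta|^{3/2}\le CN$. By (6),

$$\beta\big(v/\mu-K(v)\big)\le\min\{2,\ \beta\Delta/\mu+\beta(1+W')\}.$$

The function $z\mapsto e^{\min(z,2)}$ is Lipschitz and is at most $1+z+C|z|^{3/2}$. Therefore

$$\Theta(v)\le e^{-\beta v/\mu}\big(1+C\sqrt\beta+C\beta W(N)\big).$$

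By (5), $\mathbb E(\xi_i\mid\mathcal G_i)\ge\beta t_i/\mu-C\sqrt\beta-C\beta W(N)$. This bound is trivial when $t_i\le0$. Averaging over $i$ and using Lemma 1 proves (i).

(ii) For a large enough constant in the hypothesis, the indices with $t_i\ge t/2$ have lower density at least $1/2$. For $v\ge t/2$, (6) and Markov's inequality give

$$\Pr(K(v)<N)\le2(\mu N+W(t))/t\le1/2 .$$

Hence $\Theta(v)\le(1+e^{-1})/2$. Averaging (5) proves (ii). ∎

Let $q$ be $\beta$ times the largest expected number of crossings in the first $N+1$ steps, over all starting points. It plays the role of a surface-to-volume ratio.

**Theorem 1** *Assume (1), (2) and $\mathbb ET^\alpha<\infty$ for some $\alpha\ge2$. For every decomposition, the asynchronous policy satisfies*

$$\mathrm{eff}\ge\frac1{1+C\varepsilon},\qquad \varepsilon=\sqrt\beta+q+\beta P^{1/(\alpha-1)},$$

*where $C$ may also depend on $\alpha$.*

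**Proof:** The function $\psi$ is bounded, so (4) gives $W(t)\le Cq/\beta$ for all $t$.

Moreover $\Lambda(t)\le CP^{1/(\alpha-1)}$. For $\alpha=2$ this follows from $\Lambda\le P\psi$. For $\alpha>2$ it follows from $\Pr(T>r)+g(r)\le Cr^{1-\alpha}$.

Proposition 1(i) now gives $\mathrm{eff}\ge1-C\varepsilon$. Part (ii), with $t=CN(1+\varepsilon)$, gives $\mathrm{eff}\ge c/(1+\varepsilon)$. Use the first bound for small $\varepsilon$ and the second otherwise. ∎

## 3. Efficiency results

### 3.1. Test problem

Let $\Omega=\{1,\dots,n\}^3$ and $h=1/(n+1)$, with zero Dirichlet data. We take the optimal Richardson step $\delta=h^2/6$, so that

$$F(v)=\max(\phi,\,Bv+\delta f).$$

Here $B_{xy}=1/6$ for neighbouring points and $B_{xy}=0$ otherwise. Assumption (1) holds with $\rho=\cos\pi h$ and $\gamma_x=\prod_i\sin(\pi hx_i)$. In particular $cn^2\le N\le Cn^2$.

The bound $w(t)$ is attained for $f=0$, $\phi\le0$ and $u^0=\gamma$. Thus $\mathrm{eff}$ is exactly the worst-case efficiency over loads, obstacles and initial vectors.

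Let $n=mP$ with $P\ge2$, and give each processor a *slab* of $m$ consecutive slices $x_1=\text{const}$. A policy has *lag at most* $s\ge1$ if no processor launches its $k$-th sweep before its neighbours have finished their $(k-s)$-th. Synchronous iterations have lag 1.

**Theorem 2** *Assume (2) and consider the decomposition into slabs.*

*(a) If $\mathbb ET^{3/2}<\infty$, the asynchronous policy satisfies $\mathrm{eff}\ge1/(1+C/m)$ for all $m$ and $P$.*

*(b) If $\mathbb ET^{3/2}=\infty$ and $m$ is fixed, the efficiency tends to 0 as $P\to\infty$, uniformly over all policies.*

*(c) If $\mathbb ET^2=\infty$ and $s$ is fixed, the efficiency tends to 0 as $P\to\infty$, uniformly over $m$ and over policies of lag at most $s$.*

*(d) Suppose that $cr^{-\alpha}\le\Pr(T\ge r)\le Cr^{-\alpha}$ for $r\ge1$, where $1<\alpha<3/2$. Put*

$$\sigma=1+(Pn^2)^{1/\alpha}/n^2.$$

*Every policy has $\mathrm{eff}\le C/\sigma$. The asynchronous policy, modified by a pause of length $\sigma$ after each sweep, has $\mathrm{eff}\ge c/\sigma$.*

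**Remark:** Our sweep is the block update of the convergence analysis in [12], with one slab per block. The code tested there relaxes the slices of a slab one after another. Theorem 2 is not stated for that variant.

Let $Y_k$ be the first coordinate of $X_k$. Put $\eta(y)=\sin(\pi hy)$ and $\hat y=\min(y,n+1-y)$. Since $B$ is symmetric, $X$ has transition matrix $Q$.

The chain $Y$ moves from $y$ to $y\pm1$ with probability $\eta(y\pm1)/(6\rho\eta(y))$, and stays at $y$ with probability $2/3$. Its drift is

$$b(y)=\tfrac13\tan(\pi h)\cot(\pi hy).$$

The drift points towards the centre, and $|b(y)|\le C/\hat y$.

Let $V$ be the walk on $\mathbb Z$ that moves by $\pm1$ with probability $1/6$ each and otherwise stays put. For a path $y_0,\dots,y_i$ in $\{1,\dots,n\}$,

$$\frac{\eta(y_i)}{\eta(y_0)}\Pr\nolimits_V(\text{path})\le\Pr\nolimits_Y(\text{path})\le\rho^{-i}\,\frac{\eta(y_i)}{\eta(y_0)}\Pr\nolimits_V(\text{path}). \tag{7}$$

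**Lemma 3** *The following hold from any starting point.*

*(i) For bounded stopping times $\kappa\le\kappa'$,*

$$\mathbb E(Y_{\kappa'}-Y_\kappa)^2\le C\,\mathbb E(\kappa'-\kappa),\qquad \mathbb E\max_{\kappa\le k\le\kappa'}|Y_k-Y_\kappa|\le C\sqrt{\mathbb E(\kappa'-\kappa)} .$$

*(ii) The expected number of visits to $y$ in the first $N+1$ steps is at most $C\hat y$.*

*(iii) For $1\le i\le N+1$, the expected number of those visits that are followed by $i$ steps away from $y$ is at most $Cn/\sqrt i$.*

**Proof:** For all $y,y_0\in\{1,\dots,n\}$ we have $(y-y_0)b(y)\le C$. So $(Y_k-Y_\kappa)^2-C(k-\kappa)$ is a supermartingale after $\kappa$, which gives the first bound. Stopping when the displacement reaches $\ell$ gives $\Pr(\max\ge\ell)\le C\,\mathbb E(\kappa'-\kappa)/\ell^2$. Integration in $\ell$ gives the second bound.

For (ii) we may start at $y$. The walk $V$, killed outside $\{1,\dots,n\}$, visits $y$ at most $C\hat y$ times on average. Apply (7), noting that $\rho^{-(N+1)}\le e^3$.

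For (iii), let $E_i$ be the event that $V$, started at $y$, avoids $y$ at times $1,\dots,i$. Classically $\Pr(E_i)\le C/\sqrt i$, and optional stopping gives $\mathbb E[|V_i-y|;E_i]=1/3$. Also $\eta(z)/\eta(y)\le1+C|z-y|/\hat y$. By (7), the same event has probability at most $C(i^{-1/2}+1/\hat y)$ for $Y$. Multiply by the bound in (ii). ∎

### 3.2. The asynchronous implementation

Put

$$\Phi(t)=1+\int_0^tg(r)\,r^{-1/2}\,dr,\qquad\text{so that}\qquad\Phi(\infty)=1+\tfrac43\,\mathbb ET^{3/2}.$$

For $a,t\ge1$ we have $\Phi(at)\le\sqrt a\,\Phi(t)$ and $\psi(t)\le\mu\sqrt t\,\Phi(t)$.

When $T$ has infinite variance, the wait at a processor in its steady state has infinite mean. The token does better because it leaves a processor at a renewal and usually comes back soon.

**Proposition 2** *For slabs and $t\ge N$,*

$$W(t)+\Lambda(t)\le CP\sqrt t\,\Phi(t).$$

*The constant depends only on upper bounds for $D$, $\mu$ and $\sup_R(\psi(R)-R/2)$.*

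**Proof:** Write $\Gamma=P\sqrt t\,\Phi(t)$. First, $\Lambda(t)\le P\psi(t)\le C\Gamma$.

Fix a delayed start, and let $\mathcal C$ be the set of crossings $k\le N+1$ with $S_{k-1}\le t$. The slabs have at most $2P$ boundary slices. By Lemma 3(ii), $\mathbb E|\mathcal C|\le CPn\le C\Gamma$, which bounds the contribution of the latency.

It remains to bound $\Sigma=\mathbb E\sum_{k\in\mathcal C}O_k$. By (4) and Lemma 2,

$$\Sigma\le\mathbb E\sum_{k\in\mathcal C}\psi(R_k). \tag{8}$$

Since $R_k\le2t+D$ on $\mathcal C$, both sides are finite. We divide $\mathcal C$ into three classes.

*First visits.* At most $P$ crossings enter a slab for the first time. They contribute at most $P\psi(2t+D)\le C\Gamma$ to (8).

*Short returns.* Let $l$ be the last step on $J_k$ before $k$. The return is short if the $L=k-l-1$ intermediate steps all lie in one slab. In this case

$$R_k=2D+O_{l+1}+\sum_{l<i<k}T^{(i)},$$

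and hence

$$\psi(R_k)\le C+\tfrac12O_{l+1}+\psi\Big(\sum_{l<i<k}T^{(i)}\Big).$$

The indices $l+1$ are distinct elements of $\mathcal C$, so the first two terms contribute at most $C\Gamma+\Sigma/2$.

For the last term, drop the condition $S_{k-1}\le t$ and condition on $X$. By (4) and concavity, its mean is at most $\psi(\mu L)\le\mu\psi(L)$. Now $Y_l$ is a boundary slice, and $Y$ avoids it for the next $L$ steps. By Lemma 3(iii), on average at most $CPn/\sqrt r$ short returns have $L>r$. The last term thus contributes at most

$$CPn+CPn\int_0^Ng(r)\,r^{-1/2}\,dr\le C\Gamma .$$

*Long returns.* Each remaining crossing follows a complete traversal of a slab. These traversals give non-overlapping intervals of steps on which $Y$ moves by $m$.

Consider the successive stopping times at which $Y$ has moved by at least $m/2$ since the previous one. Each traversal contains one of them. By Lemma 3(i), the expected number of long returns is at most $CN/m^2\le CP^2$.

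We claim that

$$\mathbb E\,\#\{\text{long returns with }R_k>r\}\le CP\sqrt{t/r},\qquad 0<r\le t+D. \tag{9}$$

For $r\le t/P^2$ this follows from the bound just obtained. For larger $r$, cover $[0,t+D]$ by $I$ windows $[ir,(i+1)r)$, where $I\le Ct/r\le CP^2$.

If two arrivals $a_k<a_{k'}$ at one processor lie in the same window, then $R_{k'}<r$. A window therefore contributes at most the number of processors reached in it.

Let $\kappa_i$ be the first $k$ with $a_k\ge ir$, truncated at $N+1$. For fixed durations this is a stopping time of $X$. The number of processors reached in window $i$ is at most

$$2+\frac2m\max_{\kappa_i\le k\le\kappa_{i+1}}|Y_k-Y_{\kappa_i}| .$$

By Lemma 3(i) and the Cauchy–Schwarz inequality, the expected sum over the windows is at most $2I+C\sqrt{IN}/m\le CP\sqrt I$. This proves (9).

Returns satisfy $R_k\le t+D$. So the long returns contribute at most

$$CP^2+CP\sqrt t\int_0^{t+D}g(r)\,r^{-1/2}\,dr\le C\Gamma .$$

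Altogether $\Sigma\le C\Gamma+\Sigma/2$, which proves the proposition. ∎

**Proof of Theorem 2(a):** The function $\Phi$ is bounded, so $W(t)+\Lambda(t)\le CP\sqrt t$. Proposition 1(i) gives $\mathrm{eff}\ge1-C/m$. Proposition 1(ii), with $t$ a large multiple of $n^2$, gives $\mathrm{eff}\ge c$. Together these imply (a). ∎

**Proof of the lower bound in Theorem 2(d):** Count each pause as part of the preceding sweep, which can only slow the token. Take $\sigma$ as the unit of time. We obtain the asynchronous policy with durations $1+T/\sigma\le1+T$ and latency $D/\sigma\le D$. The constants in Propositions 1(ii) and 2 are therefore uniform in $\sigma$.

For the new law, $g(r)\le C\sigma^{-\alpha}r^{1-\alpha}$ when $r\ge2$. Hence $\Phi(t)\le C(1+\sigma^{-\alpha}t^{3/2-\alpha})$. Since $P\sigma^{-\alpha}\le n^{2\alpha-2}$, the choice $t=an^2$ gives

$$N+W(t)+\Lambda(t)\le Cn^2\big(1+\sqrt a+a^{2-\alpha}\big).$$

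As $\alpha>1$, Proposition 1(ii) applies for a large constant $a$. Returning to the original unit of time gives $\mathrm{eff}\ge c/\sigma$. ∎

**Remark:** If $D>0$, the order $1/m$ in (a) is exact. Crossings have stationary frequency at least $c/m$, so (3) and (4) give $\mathrm{eff}\le1/(1+c/m)$.

In synchronous iterations, two neighbours both finish one sweep before either begins the next, and $w=\rho^k\gamma$ after the $k$-th sweeps. Their efficiency is thus at most $\mu/\mathbb E\max(T_1,T_2)$, however large $m$ is.

### 3.3. Other implementations

We first show that no ordering of the sweeps saves more than a constant factor of work. The argument adapts the pairwise spread functional of Paterson, Peres, Thorup, Winkler and Zwick [11]. See also Florescu, Peres and Rácz [7].

**Lemma 4** *Fix a policy and all durations. Let the token have any starting time and initial law. Let $\kappa$ be a bounded number of steps such that $\{\kappa\ge k\}$ is determined by $X_1,\dots,X_k$. Suppose that $Y_1,\dots,Y_\kappa$ lie in a fixed interval of length $\ell\ge1$. Then the expected number of these steps carried by a given set of $M$ sweeps is at most*

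$$\Big(CMm\,\Big[\ell+\mathbb E^X\sum_{k\le\kappa}|b(Y_k)|\Big]\Big)^{1/2}.$$

**Proof:** Let $p_\omega$ be the probability that sweep $\omega$ carries one of the steps. By the Cauchy–Schwarz inequality, it suffices to bound $\sum p_\omega^2$. This is the expected number of sweeps shared by two independent tokens.

Reveal the two tokens together. When they are at steps $k\le\kappa$ and $k'\le\kappa'$, advance the one whose current step ends first, with a fixed rule for ties. Stop as soon as either has made all its steps.

If steps $k$ and $k'$ share a sweep, this procedure passes through $(k,k')$. At that stage $|Y_k-Y'_{k'}|<m$.

Let $\chi(z)=z^2$ for $|z|\le m$ and $\chi(z)=2m|z|-m^2$ otherwise. This function is convex and $2m$-Lipschitz. When the advancing token is at $y$, the conditional mean increment of $\chi(Y-Y')$ is at least

$$\tfrac13\,\mathbf 1\{|Y-Y'|<m\}-2m|b(y)| .$$

The total increment is at most $2m(\ell+1)$. Summing over the procedure gives

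$$\sum p_\omega^2\le Cm\Big[\ell+\mathbb E^X\sum_{k\le\kappa}|b(Y_k)|\Big].\qquad∎$$

**Proof of Theorem 2(c):** Apply Lemma 4 with $\kappa=K(t)$, $\ell=n$, and the $M(t)$ sweeps finished by time $t$. By Lemma 3(ii), the sum of $|b(Y_k)|$ over $N$ consecutive steps has conditional mean at most $Cn$. Hence

$$(\mathbb E^X\kappa)^2\le CM(t)\,mn\,\big(1+\mathbb E^X\kappa/N\big).$$

It follows that $\mathbb E^XK(t)\le N+CM(t)/P$.

Let $M_1(t)$ count the sweeps finished by processor 1. The lag condition gives $M(t)/P\le M_1(t)+sP$. Consequently

$$\limsup_t\mathrm{eff}(t)\le C\limsup_tM_1(t)/t. \tag{10}$$

The rest is the usual last-passage argument [5, 10]. Attach independent durations to all pairs $(j,k)$ of positive integers, representing the $k$-th sweep of processor $j$. Consider chains with moves $(j,k)\to(j,k+1)$ and $(j,k)\to(j\pm1,k+s)$. Let $L_k$ be the largest total duration of a chain from $(1,1)$ to $(1,k)$.

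By Kingman's theorem in its superadditive form, $L_k/k\to\sup_i\mathbb EL_i/i$ almost surely. Every pair $(j,k')$ with $j\le k/s$ and $k<k'\le2k$ lies on a chain counted by $L_{3k}$. For $k=2^i$ these sets of pairs are disjoint.

Since $\mathbb ET^2=\infty$, we have $\sum_i4^i\Pr(T>a2^i)=\infty$ for every $a$. By the second Borel–Cantelli lemma, the limit of $L_k/k$ is infinite.

If $P\ge k$, the chains defining $L_k$ use only existing processors, and the sweeps on a chain must be executed in order. Concatenating independent chains gives $\limsup M_1(t)/t\le k/\mathbb EL_k$. This bound can be made arbitrarily small, so (10) proves (c). ∎

We now drop the restriction on the lag. To move the token through $k$ steps, a policy must launch about $k^{3/2}/m$ sweeps near it, and any one of these may be long.

Let $\mathcal F_l$ be generated by $X_1,\dots,X_{l+1}$ and by the durations of the sweeps launched strictly before $S_l$.

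**Lemma 5** *There are constants $c_1,C_1>0$ with the following property. For every policy, every integer $k\in[C_1m^2,c_1n^2]$ and every $r>0$, on the event $Y_{l+1}\in[n/4,3n/4]$,*

$$\Pr(S_{l+2k}-S_l\ge r\mid\mathcal F_l)\ge c\min\{1,\;k^{3/2}\Pr(T\ge r)/m\}.$$

**Proof:** Let $I$ be the interval of radius $a\sqrt k$ around $Y_{l+1}$. By Lemma 3(i), we can fix $a\ge1$ so that $Y$ stays in $I$ through step $l+k+1$ with probability at least $3/4$. Choose $c_1$ so that $a\sqrt k\le n/32$. Then $|b|\le C/n$ on $I$.

Let $\mathcal S$ consist of the first $M=\lfloor c_2k^{3/2}/m\rfloor$ sweeps launched at or after $S_l$ by processors whose slabs meet $I$. The constant $c_2$ is fixed below, and $C_1$ is then taken large enough that $M\ge1$.

Whether sweep $i$ belongs to $\mathcal S$ is determined by $X_1,\dots,X_{l+1}$ and $T_1,\dots,T_{i-1}$. Given $\mathcal F_l$, the durations in $\mathcal S$ are therefore independent copies of $T$. With probability at least $c\min\{1,M\Pr(T\ge r)\}$, one of them is at least $r$.

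Fix all durations, and suppose that such a sweep occurs on processor $j$. Apply Lemma 4 to the steps $l+1,\dots,l+k$ made before leaving $I$. On average, $\mathcal S$ carries at most $(CMm\sqrt k)^{1/2}$ of them. This is at most $k/4$ for small $c_2$.

With probability at least $1/2$, the token therefore stays in $I$ and one of these steps uses a sweep outside $\mathcal S$. That sweep comes after all of $\mathcal S$ in the order of launch. So the long sweep is launched before $S_{l+k}$.

Choose a slice $z\in I$ owned by $j$. From any point of $I$, the chain $Y$ reaches $z$ within $k-1$ moves with probability at least $c$. Indeed, by symmetry and the central limit theorem, $V$ has probability at least $c$ of first reaching distance $2a\sqrt k$ within that time and on the side of $z$. The comparison (7), applied to paths stopped at $z$, transfers this bound to $Y$.

When this happens, one of the steps $l+k+1,\dots,l+2k$ is carried by a later sweep of $j$. That sweep cannot be launched before the long one ends. Hence $S_{l+2k}\ge S_l+r$. ∎

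Given $\lambda>0$ and an integer $k^*$, call an index $l$ *slow* if $S_{l+k}-S_l\ge\lambda k$ for some $1\le k\le k^*$.

**Lemma 6** *If $\Pr(l\text{ is slow}\mid\mathcal F_l)\ge\theta$ whenever $Y_{l+1}\in[n/3,2n/3]$, then $\mathrm{eff}\le C/(\theta\lambda)$.*

**Proof:** The middle third has stationary probability at least $c$. By the ergodic theorem and the averaging principle, the slow indices have lower density at least $c\theta$.

Take the first slow index $l$ with its interval $[l,l+k)$, then the first slow index not yet covered, and so on. These intervals are disjoint and cover all slow indices. Hence $\liminf S_k/k\ge c\theta\lambda$, and (3) applies. ∎

**Proof of Theorem 2(b):** Fix $m$ and $\lambda$, and choose $i_0$ with $2^{i_0}\ge C_1m^2$. Since $\mathbb ET^{3/2}=\infty$,

$$\sum_i2^{3i/2}\Pr(T\ge4\lambda2^i)=\infty .$$

Let $p_i$ be the lower bound of Lemma 5 for $k=2^i$ and $r=4\lambda2^i$. We can choose $i_1$ with $\prod_{i_0\le i\le i_1}(1-p_i)\le1/2$. Put $k^*=2^{i_1+2}$, and take $P$ so large that $k^*\le\min(n/12,\,c_1n^2)$.

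Suppose $Y_{l+1}\in[n/3,2n/3]$. Divide the following steps into consecutive stretches of lengths $2^{i+1}$, for $i_0\le i\le i_1$. Every stretch begins in $[n/4,3n/4]$, and stretch $i$ ends within $4\cdot2^i$ steps of $l$.

Apply Lemma 5 to the stretches in turn. With conditional probability at least $1/2$, some stretch $i$ lasts at least $4\lambda2^i$, and then $l$ is slow. Lemma 6 gives $\mathrm{eff}\le C/\lambda$ for every policy. Since $\lambda$ is arbitrary, (b) follows. ∎

**Proof of the upper bound in Theorem 2(d):** By (3), every policy has $\mathrm{eff}\le\mu$. This suffices for bounded $P$, because $\sigma$ is then bounded.

For large $P$, apply Lemma 5 with $k=\lfloor c_1n^2\rfloor$ and $r=(Pn^2)^{1/\alpha}$. Since $k^{3/2}/m\ge cPn^2$, the probability in that lemma is at least $c$. Lemma 6, with $k^*=2k$ and $\lambda=r/(2k)$, gives $\mathrm{eff}\le Cn^2/r$. Together with $\mathrm{eff}\le\mu$, this yields $\mathrm{eff}\le C/\sigma$. ∎

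### 3.4. Columns and cubes

Now cut the grid into pieces of width $m$ along $d=2$ or $d=3$ axes, so that $P=(n/m)^d$. For the asynchronous policy, the critical exponent becomes $1+d/2$.

**Proposition 3** *Assume (2) and consider the asynchronous policy.*

*(i) If $\mathbb ET^{1+d/2}<\infty$, then $\mathrm{eff}\ge1/(1+C/m)$.*

*(ii) Suppose that $\Pr(T>r)\ge cr^{-\alpha}$ for $r\ge1$, where $1<\alpha<1+d/2$. For fixed $m$, the efficiency tends to 0 as $P\to\infty$.*

**Proof:** Lemma 3(ii), applied to each coordinate, gives $q\le C/m$. Also $\beta P^{2/d}\le C/m^2$. Theorem 1 with exponent $1+d/2$ proves (i).

For (ii), let the constants depend on $m$. Take $t=n^a$ with $2<a<d/(\alpha-1)$, and define $\xi_i$ as in Proposition 1.

Call window $i$ blocked if $r_{j,i}>t$ for some $j$. By Lemma 2(ii) and (iii), the unblocked windows have upper density at most $\exp(-cPt^{1-\alpha})$, which tends to 0. In these windows we use $\xi_i\le\beta\lceil t\rceil$.

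In a blocked window, the token completes no further step once it reaches a point $y$ of processor $j$. Let $H$ be the number of moves needed to reach $y$ from $x$. For every $k$,

$$\mathbb E_x\rho^H\ge\rho^k(Q^k)_{xy}=(B^k)_{xy}\,\gamma_y/\gamma_x .$$

Apart from $\pm\rho$, the eigenvalues of $B$ have modulus at most $\rho e^{-c/n^2}$. The sine expansion of $B^k+B^{k+1}$ therefore shows that all its entries are at least $n^{-C}$ for $k=\lceil C'n^2\log n\rceil$, with $C'$ large. Thus $\xi_i\le C\log n$ in a blocked window.

Altogether,

$$\mathrm{eff}\le C\,\frac{n^2\log n}{t}+C\exp(-cPt^{1-\alpha})\longrightarrow0.\qquad∎$$

Within the model of independent sweep times, the conclusion that Spitéri and Chau drew for slices holds exactly when $\mathbb ET^{3/2}<\infty$. Under that condition the asynchronous method needs no tuning, and its loss of efficiency is $O(1/m)$ however many processors are used. When the condition fails, no rescheduling of the same sweeps makes the method scale at fixed $m$.
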